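# A short proof of quadratic convergence under an error bound for two trust-region methods for mixed equalities and inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Macconi, Morini and Porcelli introduced a Levenberg–Marquardt and a Gauss–Newton trust-region method for systems of equalities, inequalities and simple bounds. Suppose that a limit point of the iterates solves the system, and that on a whole neighbourhood of this point the Jacobian is Lipschitz continuous and an error bound holds. For the Gauss–Newton method, suppose also that the Jacobian has full rank at the point. Then the entire sequence converges Q-quadratically. This statement contains their main theorem, and we give a self-contained proof of about one page. One estimate, applied to three steps, shows that the projected full step is accepted. Two monotone scalar sequences then give convergence and its rate, replacing the usual invariance induction, Cauchy argument and series estimates.

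*Keywords:* Nonlinear feasibility problems; Trust-region methods; Levenberg–Marquardt method; Error bound; Quadratic convergence

## 1. Introduction

We consider the feasibility problem

$$
C_E(v)=0,\qquad C_I(v)\le 0,\qquad v_l\le v\le v_u, \tag{1.1}
$$

with continuously differentiable maps $C_E$, $C_I$ and possibly infinite bounds. Macconi, Morini and Porcelli [11] solve it by seeking a zero-residual solution of

$$
\min_{x\in\Omega}\ \theta(x)=\tfrac12\|\Theta(x)\|^2, \tag{1.2}
$$

where $\Omega\subset\mathbb R^n$ is a closed box and $\Theta:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. The dimensions are arbitrary, and solutions need not be isolated. Their trust-region scheme has a Levenberg–Marquardt version, TREI-LM, and a Gauss–Newton version, TREI-GN. Their main result [11, Theorem 4.2] is quadratic convergence to a limit point that solves the problem. It assumes a Lipschitz Jacobian, a local error bound and, for TREI-GN, full rank.

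Error bound analyses of this kind go back to Yamashita and Fukushima [13], and to Kanzow et al. [10] for projected steps. Fischer [7] gave an abstract framework, and Fischer et al. [8] survey the field. The customary proof starts from estimates for one step. It then shows by induction that the iterates stay in a ball, sums a series to obtain a Cauchy sequence, and estimates a tail to obtain the rate. This pattern appears in [11] and in the later work of Gonçalves et al. [9]. A separate invariance step is still present in the recent paper [5].

A trust-region method also requires a proof that the fast step is accepted. In [11], and in Bergou et al. [3], this is done by bounding the model error from above and the predicted reduction from below. Marumo et al. [12] instead make the model a majorant of the objective. Their argument uses a damping parameter of order $\|\Theta\|$, which neither TREI method has.

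We prove the theorem of [11], for both methods and all admissible parameters, by a shorter route. It rests on three observations.

- Every solution is feasible, so projection moves a point by no more than its distance to the solution set. After a full step, this is a second-order correction.
- The model is nonnegative, so no predicted reduction exceeds the current value of $\theta$. A step that makes both the model and the objective small therefore passes both acceptance tests.
- Near the limit point, the error plus a suitable multiple of the residual is nonincreasing, while the error minus that multiple is nondecreasing. The first fact gives convergence and the second gives the rate.

Several ingredients are borrowed. Comparing the model minimizer with the step to a nearest solution is the idea of [13], also used in [10,11]. The first observation is a quantitative form of a remark of Behling et al. [2], that this error bound makes the constrained and unconstrained solution sets agree locally. The second is used in [11, (4.22)] for one of the two tests. The third starts from an inequality of Caristi's type [4], whose use for trapping iterates near a limit point is familiar from Łojasiewicz arguments [1]. Our contribution is the resulting reduction of the proof. No convergence result from these papers is invoked.

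Sections 2 and 3 recall the problem and the methods. Section 4 contains the proof, and Section 5 compares it with earlier ones.

**Notations.** Norms are Euclidean or spectral, $B_\rho(y)$ is the open ball with centre $y$ and radius $\rho$, and $d(x,X)$ is the distance from $x$ to a set $X$. We write $P_\Omega$ for the projection onto $\Omega$ and $A^+$ for the Moore–Penrose pseudoinverse. A subscript $k$ on $\theta$, $\Theta$ or the Jacobian $\Theta'$ means evaluation at $x_k$. We set $r_k=\|\Theta_k\|$.

## 2. Preliminaries

In [11], problem (1.1) is brought to the form (1.2) either with slack variables or by replacing each inequality $c_i\le0$ with the equation $\frac12\max\{c_i,0\}^2=0$. The choice does not matter for the proof, and we work with an arbitrary continuously differentiable $\Theta$. The solution set is the closed set

$$
S=\{x\in\Omega:\Theta(x)=0\}.
$$

For $x\in\Omega$, let $D(x)$ be the diagonal scaling matrix of Coleman and Li [6]. Its $i$th entry is the distance from the $i$th component of $x$ to its upper bound if $(\nabla\theta(x))_i<0$, and to its lower bound otherwise. An infinite distance is replaced by $1$.

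The point $x$ is stationary for (1.2) exactly when $D(x)\nabla\theta(x)=0$. At any other point, $-D(x)\nabla\theta(x)$ is a descent direction. It is also a feasible direction, since each nonzero component points towards a bound that has not been reached.

## 3. The method and its two versions

Fix $\Delta_{\min}>0$, $\beta_1,\beta_2,\hat\mu\in(0,1)$ and $\mu\ge0$. The choice $\mu=0$ gives TREI-GN, and $\mu>0$ gives TREI-LM. The model at $x_k$ is

$$
m_k(p)=\tfrac12\|\Theta_k+\Theta_k'p\|^2+\tfrac12\mu_k\|p\|^2, \tag{3.1}
$$

where

$$
\mu_0=\min\{\hat\mu,\mu\}\,r_0^2,\qquad \mu_k=\min\{\mu_{k-1},\mu r_k^2\}\quad(k\ge1). \tag{3.2}
$$

The Cauchy step $p_k^C$ minimizes $m_k$ over the multiples $p$ of $D(x_k)\nabla\theta_k$ with $\|p\|\le\Delta_k$ and $x_k+p\in\Omega$. Steps are judged by the ratios

$$
\rho_c(p)=\frac{\theta_k-m_k(p)}{\theta_k-m_k(p_k^C)},\qquad
\rho_\theta(p)=\frac{\theta_k-\theta(x_k+p)}{\theta_k-m_k(p)}, \tag{3.3}
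$$

in which we have used $m_k(0)=\theta_k$.

**TREI method [11], iteration $k$.** The iteration starts with $x_k\in\Omega$ and $\Delta_k\ge\Delta_{\min}$.

1. Obtain $\mu_k$ from (3.2).
2. Let $p_k^N$ be the unconstrained minimizer of $m_k$ of least norm.
3. Form $p_k^C$.
4. Take $p_{tr}=p_k^N$ if $\|p_k^N\|\le\Delta_k$. Otherwise let $p_{tr}$ be the dogleg step for the radius $\Delta_k$.
5. Put $\bar p_{tr}=P_\Omega(x_k+p_{tr})-x_k$.
6. Take $p_k=\bar p_{tr}$ if $\rho_c(\bar p_{tr})\ge\beta_1$. Otherwise take $p_k=tp_k^C+(1-t)\bar p_{tr}$, with $t\in(0,1]$ chosen so that $\rho_c(p_k)\ge\beta_1$.
7. If $\rho_\theta(p_k)\ge\beta_2$, accept $x_{k+1}=x_k+p_k$ and pick $\Delta_{k+1}\ge\Delta_{\min}$. Otherwise return to Step 3 with a smaller radius.

No property of the dogleg step, or of the rule for reducing the radius, will be needed.

As in [11], we consider an infinite sequence of nonstationary iterates. Thus $r_k>0$ and, by Section 2, $m_k(p_k^C)<\theta_k$. Step 6 then gives $m_k(p_k)<\theta_k$, and Step 7 gives $r_{k+1}<r_k$. Consequently (3.2) reduces to $\mu_k=\min\{\mu_0,\mu r_k^2\}$, and

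$$
\min\{\hat\mu,\mu\}\,r_k^2\le\mu_k\le\mu r_k^2\qquad\text{for all }k. \tag{3.4}
$$

## 4. Convergence results

Let $\{x_k\}$ be generated by either version of the method.

**Assumption 4.1.**

- The sequence $\{x_k\}$ has a limit point $x^*\in S$.
- On some ball $B=B_\rho(x^*)$, the Jacobian $\Theta'$ is Lipschitz continuous and, for some $\alpha>0$,

$$
d(x,S)\le\alpha\|\Theta(x)\|\qquad\text{for all }x\in B. \tag{4.1}
$$

- In the case of TREI-GN, $\Theta'(x^*)$ has rank $\min\{m,n\}$.

The hypotheses of [11, Theorem 4.2] imply this assumption. The limit point, the rank condition and the error bound on a whole ball are assumed there in the same form. In addition, $\Theta'$ is assumed there to be Lipschitz continuous on a bounded convex set that contains $B_\tau(x_k)$ for every $k$, with a fixed $\tau>0$. That set contains $B_{\tau/2}(x^*)$, because some iterate lies within $\tau/2$ of $x^*$.

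Since $\Theta'$ is Lipschitz continuous, and hence bounded, on $B$, there are $\chi,\gamma>0$ such that, for $x,z\in B$,

$$
\|\Theta(z)-\Theta(x)\|\le\chi\|z-x\|, \tag{4.2}
$$

$$
\|\Theta(z)-\Theta(x)-\Theta'(x)(z-x)\|\le\gamma\|z-x\|^2. \tag{4.3}
$$

Put $e_k=\|x_k-x^*\|$. By (4.2), $r_k\le\chi e_k$ whenever $e_k<\rho$.

The following lemma describes one iteration started near $x^*$.

**Lemma 4.1.** *Under Assumption 4.1 there are $c,\delta>0$ such that, whenever $e_k<\delta$,*

$$
\|x_{k+1}-x_k\|\le c\,r_k,\qquad r_{k+1}\le c\,r_k^2. \tag{4.4}
$$

**Proof.** We write $a_k=O(b_k)$ if there are $C,\varepsilon>0$ such that $\|a_k\|\le Cb_k$ for every $k$ with $e_k<\varepsilon$.

Let $M_k(p)=\sqrt{2m_k(p)}$, which is the norm of the vector $(\Theta_k+\Theta_k'p,\ \sqrt{\mu_k}\,p)$. If $p=O(r_k)$, then $x_k+p\in B$ for small $e_k$, because $r_k\le\chi e_k$. Comparing this vector with $(\Theta(x_k+p),0)$, and using (4.3) and (3.4), we obtain for every such step

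$$
\bigl|\,M_k(p)-\|\Theta(x_k+p)\|\,\bigr|\le\gamma\|p\|^2+\sqrt\mu\,r_k\|p\|=O(r_k^2). \tag{4.5}
$$

We apply this estimate to three steps.

*The step to a nearest solution.* Let $x_k+s_k$ be a point of $S$ nearest to $x_k$. By (4.1), $s_k=O(r_k)$. Since $p_k^N$ minimizes $M_k$ and $\Theta(x_k+s_k)=0$, estimate (4.5) gives

$$
M_k(p_k^N)\le M_k(s_k)=O(r_k^2). \tag{4.6}
$$

*The full step.* For TREI-LM, (4.6) and (3.4) give

$$
\|p_k^N\|\le M_k(p_k^N)/\sqrt{\mu_k}=O(r_k).
$$

For TREI-GN we have $p_k^N=-(\Theta_k')^+\Theta_k=O(r_k)$, because the smallest of the $\min\{m,n\}$ singular values of $\Theta'$ is continuous and is positive at $x^*$. In both cases (4.5) applies to $p_k^N$. Together with (4.6), it shows that $y_k=x_k+p_k^N$ satisfies $\Theta(y_k)=O(r_k^2)$.

*The projected step.* Let $\bar p_k=P_\Omega(y_k)-x_k$. From $S\subset\Omega$ and (4.1),

$$
\|\bar p_k-p_k^N\|=d(y_k,\Omega)\le d(y_k,S)\le\alpha\|\Theta(y_k)\|=O(r_k^2). \tag{4.7}
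$$

Using in turn the triangle inequality, (4.2) and (4.5), we get

$$
\bar p_k=O(r_k),\qquad \Theta(x_k+\bar p_k)=O(r_k^2),\qquad M_k(\bar p_k)=O(r_k^2). \tag{4.8}
$$

It remains to check that the method takes $\bar p_k$. Let $\beta=\max\{\beta_1,\beta_2\}<1$, and recall that $\theta_k=r_k^2/2$. For small $e_k$, the estimates above give

$$
\|p_k^N\|\le\Delta_{\min},\qquad m_k(\bar p_k)\le(1-\beta)\theta_k,\qquad \theta(x_k+\bar p_k)\le(1-\beta)\theta_k.
$$

By the first inequality, the first pass through Steps 4 and 5 produces $\bar p_{tr}=\bar p_k$. By the other two, both numerators in (3.3) are at least $\beta\theta_k$ at $p=\bar p_k$. Both denominators are positive, and they are at most $\theta_k$ because $m_k\ge0$. Hence both ratios are at least $\beta$, and $x_{k+1}=x_k+\bar p_k$. Now (4.4) follows from (4.8). $\square$

We can now prove the main theorem.

**Theorem 4.1.** *Under Assumption 4.1, which includes full rank of $\Theta'(x^*)$ for TREI-GN only, the sequence $\{x_k\}$ converges to $x^*$ Q-quadratically.*

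**Proof.** Take $c,\delta$ from Lemma 4.1, and decrease $\delta$ so that $\delta\le\rho$ and $c\chi\delta\le\frac12$. If $e_k<\delta$, then (4.4) gives $r_{k+1}\le r_k/2$, and therefore

$$
|e_{k+1}-e_k|\le\|x_{k+1}-x_k\|\le c\,r_k\le2c\,(r_k-r_{k+1}). \tag{4.9}
$$

The sequence

$$
V_k=\min\{e_k+2c\,r_k,\ \delta\}
$$

is nonincreasing. Indeed, $V_{k+1}\le V_k$ is trivial if $V_k=\delta$. If $V_k<\delta$, then $e_k<\delta$ and the inequality follows from (4.9). Since $x^*\in S$ is a limit point, a subsequence of $\{V_k\}$ tends to zero. Hence $V_k\to0$, that is, $x_k\to x^*$ and $r_k\to0$.

Thus (4.9) holds for all large $k$, and it shows that $e_k-2c\,r_k$ is eventually nondecreasing. Its limit is zero, so $e_k\le2c\,r_k$ for all large $k$. For these $k$,

$$
e_{k+1}\le2c\,r_{k+1}\le2c^2r_k^2\le2c^2\chi^2e_k^2. \qquad\square
$$

The rank condition served only to bound $(\Theta_k')^+$. It may therefore be replaced by the assumption that $\Theta'$ has constant rank near $x^*$, using the smallest positive singular value in the same line of the proof. For related results on rank-deficient Newton iterations, see [14].

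## 5. Conclusions and perspectives

The main theorem of [11] follows from Taylor's estimate, the error bound and the monotonicity of two scalar sequences, with continuity of singular values added for TREI-GN. Table 1 lists the arguments that have been replaced. The papers [3,9] treat other algorithms, so the comparison with them concerns only the corresponding parts of their proofs.

**Table 1.** Corresponding parts of the proofs.

| Task | In [11] | In later analyses | Here |
|---|---|---|---|
| Effect of the projection | Nonexpansiveness, a second nearest solution and a splitting of the linearized residual (Lemma 4.4) | Nonexpansiveness [9, Lemma 4] | $S\subset\Omega$, in (4.7) |
| Test on $\rho_\theta$ | Expansion of the squared residual and a lower bound on the predicted reduction (Lemma 4.4) | Separate estimates of model error and predicted reduction [3, Lemma 4.3] | $m_k\ge0$, together with the test on $\rho_c$ |
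| Iterates stay near $x^*$ | Induction with doubly exponential bounds (Theorem 4.2) | Induction with a geometric series [9, Lemma 6] | $V_k$ is nonincreasing |
| Convergence | Cauchy argument (Theorem 4.2) | Cauchy argument [9, Theorem 7] | The same monotonicity |
| Rate of the iterates | Tail of a series (Theorem 4.2) | Step-length comparisons and a tail estimate [9, Lemma 8] | The other sign in (4.9) |

The proof of Theorem 4.1 uses the algorithm only through (4.4). It therefore applies unchanged to any sequence that satisfies (4.4) near a zero-residual limit point, provided $\Theta$ is Lipschitz continuous near that point.

The error bound is applied at a possibly infeasible point exactly once, in (4.7). A variant of the method designed for an error bound on $B\cap\Omega$ alone would need a substitute for that line. Projected steps under weaker error bounds are studied in [2].
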